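# A SHORT ANALYSIS OF THE NON IMPROVING SIMPLEX ALGORITHM FOR TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *A short, self-contained analysis of Paparrizos's forest algorithm for the Transportation Problem (TP) is given. For a balanced TP with m positive integer supplies, n positive integer demands and total demand D, the algorithm is shown to reach an optimum in $O(\mu(m+n)D)$ elementary operations and at most $\mu D-\mu(\mu-1)/2$ iterations, where $\mu=\min\{m,n\}$. These are the original bounds. Optimality comes from one inequality that every pivot preserves, and both bounds come from one chain of node sets.*

Keywords: Transportation problem, simplex method, strong trees, forest algorithms, exterior point algorithms.

## 1. INTRODUCTION

Exterior point simplex algorithms may pass through bases that are neither primal nor dual feasible. Such algorithms were developed for the assignment problem in [1, 8]. Paparrizos [9] gave one for the Transportation Problem (TP) that needs no feasibility of either kind at the start. Computational results for this family are reported in [7].

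The main theorem of [9] says that, for positive integer supplies and demands, the algorithm is correct and takes $O(\mu(m+n)D)$ operations. The proof given there, which is the only one we know, rests on six lemmas. It follows the dual feasibility of two subforests and the least reduced costs in both directions between them, distinguishes four types of iteration, and counts degenerate nodes. A further argument gives the bound $\mu D-\mu(\mu-1)/2$ on the number of iterations.

In this paper we prove both results, for the same algorithm and under the same hypotheses, from three short lemmas. There are two main simplifications. First, a suitable shift of the reduced costs is nonnegative and is *left unchanged by a pivot*. This replaces the coupled inductions of [9, Lemmas 3 and 4] and treats all types of iteration together. Second, a degenerate pivot transfers a node set whose supply equals its demand. This replaces the study of degenerate nodes and yields the sharper iteration bound at once.

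The tools are classical. Shifting the dual variables on one side of a cut is the basic step of the primal-dual methods of Kuhn [6] and of Ford and Fulkerson [4]. Akgül and Ekin [2] gave a forest algorithm for assignment problems that stays dual feasible. The closest work we know is that of Hénon [5], whose algorithm for the TP moves one tree against another and also stays dual feasible. After our shift, the pivots of [9] become pivots of Hénon's kind with a particular rule for ties, and our Lemma 2 corresponds to his feasibility invariant. We do not use the step bounds in his appendix and make no comparison with them. Lemma 3 is Cunningham's strong tree argument [3]. The levels and the implementation of the entering rule are taken from [9]. Our contribution is the shorter route to the theorem, and no result of these papers is assumed.

Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the whole proof. Section 5 derives the behaviour of the objective function.

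## 2. PRELIMINARIES

Let $I$ be a set of $m$ *rows*, $J$ a disjoint set of $n$ *columns*, and $E=I\times J$. The problem is

$$\text{(TP)}\qquad \min\sum_{(i,j)\in E}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_{j\in J}x_{ij}=a_i,\quad \sum_{i\in I}x_{ij}=b_j,\quad x\ge 0.$$

The costs are real, and the $a_i$ and $b_j$ are positive integers with $\sum a_i=\sum b_j=D$. For a node set $X$, we write $a(X)$ for the total supply of its rows and $b(X)$ for the total demand of its columns.

Dual variables $u,v$ define the *reduced costs* $w_{ij}=c_{ij}-u_i-v_j$. Every feasible $x$ has cost $\sum a_iu_i+\sum b_jv_j+\sum w_{ij}x_{ij}$. Hence a feasible $x$ is optimal if $w\ge0$ and $w$ vanishes on the support of $x$.

We add a node $0$ and *artificial arcs* $(i,0)$ and $(0,j)$ for all $i\in I$, $j\in J$. The algorithm keeps a spanning tree $T$ of the enlarged graph, rooted at $0$, and an integer flow $x\ge0$ that vanishes outside $T$ and satisfies

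$$x_{i0}+\sum_{j\in J}x_{ij}=a_i\quad(i\in I),\qquad x_{0j}+\sum_{i\in I}x_{ij}=b_j\quad(j\in J).\tag{1}$$

Deleting node $0$ from $T$ leaves a forest $F$, whose *roots* are the children of $0$. The *surplus set* $S$ consists of the nodes of those components of $F$ whose root is a row. The *parent arc* of a node is the first arc on its path to $0$ in $T$.

DEFINITION 1: The tree $T$ is *strong* if the parent arc of every row has positive flow.

DEFINITION 2: The *level* is $L=\sum_{i\in I}x_{i0}$.

Subtract the column equations of (1) from the row equations, first over all nodes and then over the nodes of $S$. As no arc of $F$ joins $S$ to its complement, we obtain

$$L=\sum_{j\in J}x_{0j}=a(S)-b(S).\tag{2}$$

## 3. ALGORITHM DESCRIPTION

We state the algorithm of [9] in its form with artificial arcs. Primes denote values after an iteration.

STEP 0. (*Initialization*). Let $T$ consist of all artificial arcs, with $x_{i0}=a_i$ and $x_{0j}=b_j$. Thus $F$ has no arcs, $S=I$ and $L=D$. Choose $u$ and $v$ arbitrarily.

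STEP 1. (*Entering arc*). If $S=\varnothing$, stop. Otherwise choose any arc $(g,h)$ attaining
$$\delta=\min\{w_{ij}: i\in I\cap S,\ j\in J\setminus S\}.$$

STEP 2. (*Leaving arc*). Traverse the cycle $C$ of $T\cup\{(g,h)\}$ in the order
$$0,\ p,\ \dots,\ g,\ h,\ \dots,\ q,\ 0,$$
where $p$ and $q$ are the roots of the components of $g$ and $h$. Call an arc of $C$ *forward* or *backward* according as it is traversed along or against its direction. Let $\varepsilon$ be the least flow on a backward arc, and let $e$ be the first backward arc with flow $\varepsilon$.

STEP 3. (*New tree*). Replace $e$ by $(g,h)$ to obtain $T'$. Let $Z$ be the nonempty set of nodes separated from $0$ when $e$ is deleted from $T$.

*Case 1:* $e$ comes after $(g,h)$. Then $Z\cap S=\varnothing$ and $S'=S\cup Z$.

*Case 2:* $e$ comes before $(g,h)$. Then $Z\subseteq S$ and $S'=S\setminus Z$.

STEP 4. (*New variables*). Add $\varepsilon$ to the flow on the forward arcs and subtract it on the backward arcs. In Case 1, subtract $\delta$ from $u_i$ and add $\delta$ to $v_j$ for the rows $i$ and columns $j$ of $Z$. In Case 2, do the same with opposite signs. Return to Step 1.

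These steps preserve (1), as well as the integrality and nonnegativity of $x$. An iteration is *degenerate* if $\varepsilon=0$.

In the notation of [9], $x_{p0}$ and $x_{0q}$ are $A_p$ and $B_q$, while $S$ and $Z$ are the node sets of $F^S$ and $F^*$. The backward arcs are, in order, $(p,0)$, the arcs of $P^-$ from $p$ to $q$, and $(0,q)$. So Step 2 combines the two tie-breaking rules of [9]. The subcases (*a*) and (*b*) used there only record whether $e$ is artificial, and we shall not need them.

## 4. ALGORITHM CORRECTNESS AND COMPLEXITY

THEOREM 1: *For positive integer supplies and demands, each of total $D$, and for any initial dual variables, the algorithm stops with an optimal solution of (TP). It can be implemented in $O(\mu(m+n)D)$ elementary operations, where $\mu=\min\{m,n\}$.*

We begin with the dual variables. Let $s$ be the indicator function of $S$, and put $\sigma_{ij}=s_i-s_j$ for $(i,j)\in E$. The arcs eligible in Step 1 are those with $\sigma_{ij}=1$, and $\sigma$ vanishes on $F$.

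LEMMA 2: *Initially and after every iteration, there is a real number $\lambda$ such that*

$$w_{ij}\ge\lambda\sigma_{ij}\quad\text{for all }(i,j)\in E,\quad\text{with equality on }F.\tag{3}$$

*Proof:* Initially $\sigma\equiv1$ and $F$ has no arcs, so we take $\lambda=\min w_{ij}$.

Suppose that (3) holds at the start of an iteration. Then $\delta=w_{gh}\ge\lambda$. Hence $w-\delta\sigma\ge0$: where $\sigma=1$ this is the definition of $\delta$, and where $\sigma\le0$ we have $w\ge\lambda\sigma\ge\delta\sigma$. Equality holds on $F$ and at $(g,h)$, and therefore on $F'$.

Steps 3 and 4 leave each of the numbers $u_i+\delta s_i$ and $v_j-\delta s_j$ unchanged. So they also leave unchanged

$$w_{ij}-\delta\sigma_{ij}=c_{ij}-(u_i+\delta s_i)-(v_j-\delta s_j).$$

Thus (3) holds after the iteration with $\lambda=\delta$. □

The next two lemmas control degeneracy.

LEMMA 3: *Every tree generated is strong, and every degenerate iteration falls under Case 1.*

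*Proof:* The initial tree is strong because $a_i>0$. Consider an iteration that starts from a strong tree $T$. Rows and columns alternate from $p$ to $q$, so the traversal of $C$ reaches each of its rows by a backward arc and leaves it by a forward arc. The backward arcs before $(g,h)$ are thus parent arcs of rows in $T$ and have positive flow. Hence $\varepsilon=0$ forces Case 1.

It remains to show that $T'$ is strong. A row outside $C$ keeps its parent arc and the flow on it. For a row of $C$ before $e$, the parent arc in $T'$ is the backward arc that reaches it. This arc precedes $e$, so its flow exceeded $\varepsilon$ and stays positive.

For a row of $C$ after $e$, the parent arc in $T'$ is the forward arc that leaves it, and this arc gains $\varepsilon$. That suffices if $\varepsilon>0$. If $\varepsilon=0$, we are in Case 1, so the row comes after $h$ and the arc was already its parent arc in $T$. □

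LEMMA 4: *The level never increases, and at most $\min\{\mu,\,D-L+1\}$ iterations start at any given level $L\le D$.*

*Proof:* The only arc of the form $(i,0)$ on $C$ is the backward arc $(p,0)$, so each iteration lowers the level by $\varepsilon$.

Let $k$ consecutive iterations start at level $L$, with surplus sets $S_1,\dots,S_k$. The first $k-1$ of them are degenerate, so Lemma 3 gives

$$S_1\subsetneq S_2\subsetneq\dots\subsetneq S_k.$$

By (2), $a(S_r)-b(S_r)=L$ for every $r$. Each of the $k-1$ differences $S_{r+1}\setminus S_r$ therefore has equal supply and demand. Being nonempty, it contains both a row and a column. In addition, by Step 1, there is a row in $S_1$ and a column outside $S_k$. Hence $k\le m$ and $k\le n$. Finally,

$$D\ge a(S_k)=L+b(S_k)\ge L+k-1.\qquad\square$$

*Proof of Theorem 1:* If $S\ne\varnothing$, some root is a row, so $L\ge1$ by Lemma 3. By (2), some root is then a column, and Step 1 has an arc to choose. Thus every iteration can be carried out and starts at one of the levels $1,\dots,D$. By Lemma 4, the algorithm stops.

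At that point $S=\varnothing$. By (2), all artificial flows vanish, so $x$ is feasible for (TP). Also $\sigma\equiv0$, so Lemma 2 says that $w\ge0$, with equality on $F$. Hence $x$ is optimal.

For the running time, store with each column $j\notin S$ a row $i\in S$ that minimizes $c_{ij}-u_i$. Step 1 is then a scan of the columns, and Steps 2 to 4 are traversals of a tree with $m+n$ arcs. Apart from maintaining the stored rows, an iteration therefore costs $O(m+n)$.

Compute the stored rows afresh at the start of each level. Until the level drops, $S$ only grows (Lemma 3), and $u_i$ does not change for a row already in $S$. So each row is compared with the stored rows at most once more, just after it joins $S$, at cost $O(n)$. By Lemma 4, a whole level costs $O(mn+\mu(m+n))$. This is $O(\mu(m+n))$ because $mn\le\mu(m+n)$, and there are at most $D$ levels. □

The second result of [9], its Theorem 8, needs no further argument.

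THEOREM 5: *Under the hypotheses of Theorem 1, and however ties are broken in Step 1, the number of iterations is at most $\mu D-\mu(\mu-1)/2$.*

*Proof:* Sum the bound of Lemma 4 over $L=1,\dots,D$. As $D\ge\mu$, the sum is
$$\sum_{r=1}^{D}\min\{\mu,r\}=\mu D-\mu(\mu-1)/2.\qquad\square$$

## 5. CONCLUDING REMARKS

Lemma 2 also explains the non improving behaviour described in [9]. Its proof shows that the successive values $\delta_0,\delta_1,\dots$ of $\delta$ are nondecreasing. It also shows that, at the start of iteration $t\ge1$, relation (3) holds both with $\lambda=\delta_{t-1}$ and with $\lambda=\delta_t$, and hence with every $\lambda$ between them. If $\delta_{t-1}\le0\le\delta_t$, we may take $\lambda=0$. So the dual variables are feasible at the moment when $\delta$ changes sign.

Suppose now that the initial dual variables are zero. No node ever becomes a root after Step 0, and a root belongs to $Z$ only when it ceases to be a root. Hence $u_p=v_q=0$ in every iteration. Since $w$ vanishes on $F$, the alternating sum of the costs from $p$ to $q$ along $C$ is $\delta+u_p+v_q=\delta$. An iteration therefore changes the objective function by $\varepsilon\delta$. The objective does not increase while $\delta<0$ and does not decrease afterwards.
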